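# Fast Median Clustering with Lower Bounds: An Approximation Scheme in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lower-bounded $k$-median problem, clients are split into at most $k$ clusters of at least $\lambda$ clients each, so as to minimize the total distance from the clients to their centers. We give a randomized $(1+\varepsilon)$-approximation that runs in $n^{1+o(1)}$ time in every metric of constant doubling dimension, and in particular in $\mathbb R^d$ for constant $d$. Both $k$ and $\lambda$ are part of the input, and neither bound is violated. The same holds for lower-bounded facility location with arbitrary opening costs. Ene, Har-Peled and Raichel asked whether any polynomial-time approximation scheme exists for this kind of clustering.

## 1 Introduction

A cluster is often useless unless it is large. A shop needs enough customers, and a published summary of data needs enough records behind it to hide each of them. For the sum-of-distances objective, the known results fall into three groups.

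- **No size constraints.** Approximation schemes are known in low-dimensional Euclidean space [ARR98, KR07] and in doubling metrics [FRS16]. Cohen-Addad, Feldmann and Saulpic [CFS21] achieve near-linear time in doubling metrics. See [CKSS26, DHP+26] for recent refinements.
- **Lower bounds.** Lower-bounded facility location was introduced in [KM00, GMM00]. Svitkina [Svi10] gave the first constant factor approximation, and Ahmadian and Swamy [AS12] improved the factor to $82.6$. Constant factors are also known for $k$-median [ArS21] and for non-uniform bounds [Li19]. A $(1+\varepsilon)$-approximation is known in Euclidean space in time exponential in $k$ [Din18, BFS21].
- **Upper bounds.** For uniform capacities, Cohen-Addad [Coh20] gives a quasi-polynomial scheme in doubling metrics, and a scheme with running time $n^{1/\varepsilon^{O(1)}}$ in the plane.

**Lower bounded median clustering.** Ene, Har-Peled and Raichel [EHR13] studied the *maximum* distance objective with lower bounds. They gave a constant factor approximation in $O(n\log n)$ time in $\mathbb R^d$, and ruled out an approximation scheme even in the plane, unless P = NP. They left open whether the median version has a scheme. We know of no published polynomial-time scheme for it, even in the plane.

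**The obstacle.** With lower bounds, a client need not go to its nearest center. Consider many heaps of $\lambda-1$ coinciding clients. Dissolving one heap completes up to $\lambda-1$ others, which may be far away. Thus a single decision affects an unbounded number of clusters. Even evaluating a given set of centers is a transportation problem.

### 1.1 Our Results

Theorem 3.2 gives a $(1+\varepsilon)$-approximation for lower-bounded $k$-median, and for lower-bounded facility location, in time
$$c(\varepsilon,\dim)\cdot n^{1+o(1)}.$$
Here $\dim$ is the doubling dimension. The exponent depends on none of $\varepsilon$, $\dim$, $k$ and $\lambda$.

The algorithm repeatedly improves a given solution. It first finds *hubs*, which are places where clients can be freed or absorbed at negligible cost. With hubs available, the input splits into independent pieces.

A piece may still contain a huge number of clusters. However, every center on which the current solution and the optimum substantially disagree has spare clients near it, and many such centers would have produced another hub. So in nearly all pieces only a constant number of centers must change. We find the changes with polylogarithmically many guesses, each checked by one flow computation.

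Several ideas are borrowed.

- Treating a closed center as a supply of clients is from [Svi10, AS12].
- Guiding a decomposition by a known solution is from [Coh20, CFS21], and iterating this is from [Coh20].
- Making room for new centers by deleting a few optimal ones follows [CKM16, CFS21].
- Lemma 2.1 is a standard random partition in the style of [GKL03, FRS16].
- Splitting an instance where its cost is concentrated appears in [BGK12, CLMS13].

The new parts are the hubs and the treatment of a piece.

**Paper organization.** Section 2 collects the tools. Section 3 reduces the problem to pieces, Section 4 solves a piece, and Section 5 completes the proof.

## 2 Building Blocks in Doubling Metrics

Distances are available in constant time, and distinct input points may be at distance zero. The closed ball of radius $r$ around $y$ is $B(y,r)$. A number is *dyadic* if it is an integer power of two. We take $\varepsilon$ below a small absolute constant.

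A *constant* may depend on $\varepsilon$ and $\dim$, but $O(\cdot)$ hides only absolute factors. The notation $\tilde O(\cdot)$ hides constant factors and constant powers of $\log n$. We assume that $n$ exceeds all constants, since otherwise brute force suffices.

An *$r$-net* is a subset whose points are more than $r$ apart, and such that every point is within $r$ of one of them. Assigning each point to such a net point splits the set into *cells*. A ball of radius $R$ contains $(2+R/r)^{O(\dim)}$ net points.

We use three known results.

- **(T1) Nets and spanners** [HM06]. For $m$ points of constant doubling dimension, a net-tree yields the following in $\tilde O(m)$ expected time: an $r$-net and its cells, all pairs of net points within a given constant multiple of $r$, and a $(1+\varepsilon)$-spanner with $\tilde O(m)$ edges.
- **(T2) Unconstrained $k$-median** [CFS21, Theorem 1.1]. For $m$ clients and candidate centers of constant doubling dimension, and any $k$, a $(1+\varepsilon)$-approximation can be computed in $\tilde O(m)$ time. By repetition, it succeeds with high probability in $n$.
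- **(T3) Flows** [CKL+22; BCK+23, Theorem 1.1]. An exact minimum-cost flow on $m$ edges, with integer data bounded by $U$, can be computed in $m^{1+o(1)}\log^2U$ time.

**Lemma 2.1.** *There is a constant $\Delta\ge2$ with the following property. Given a positive $1$-Lipschitz function $\varphi$ on $n$ points, one can compute in $\tilde O(n)$ expected time a random partition into pieces such that:*

1. *For each piece $\pi$, both $\operatorname{diam}\pi$ and $\max_\pi\varphi$ are at most $\Delta\varphi_\pi$, where $\varphi_\pi=\min_\pi\varphi$.*
2. *Points $y,z$ are separated with probability at most $2\varepsilon\, d(y,z)/\min(\varphi(y),\varphi(z))$.*

*Proof.* Group the points into bands by the value of $\lfloor\varepsilon\ln\varphi+\xi\rfloor$, with $\xi$ uniform in $[0,1)$. This separates $y$ and $z$ with probability at most
$$\varepsilon|\ln\varphi(y)-\ln\varphi(z)|\le\varepsilon\, d(y,z)/\min(\varphi(y),\varphi(z)).$$

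In a band with least value $\varphi_0$, all values are at most $e^{1/\varepsilon}\varphi_0$. Take an $R$-net of the band and a radius uniform in $[R,2R]$. Each point joins the first net point within that radius. Only $2^{O(\dim)}$ net points can separate $y$ from $z$, each with probability at most $d(y,z)/R$. So $R=2^{O(\dim)}e^{1/\varepsilon}\varphi_0/\varepsilon$ suffices. ∎

**Consolidation.** Suppose some centers hold fewer than $\lambda$ clients each, and lack $t$ clients in total. Order them. Repeatedly move a client from the last nonempty center to the first deficient one, as long as the former comes later in the order. This takes at most $t$ moves. Afterwards each center is full or empty, with at most one exception. We call the clients of that center the *leftover*.

## 3 Approximation Algorithm for Lower-Bounded Medians

**Problem 3.1.** We are given clients $P$ and facilities $F$ in a metric space, with $n=|P|+|F|$. We are also given opening costs $f\ge0$ on $F$, an integer $1\le\lambda\le|P|$, and $k\ge1$. A *solution* partitions $P$ into at most $k$ clusters of at least $\lambda$ clients, and gives each cluster a center in $F$. A cluster $C$ with center $j$ costs
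$$\operatorname{cost}(C,j)=f(j)+\sum_{x\in C}d(x,j),$$
and we minimize the total cost. The **median variant** has $f\equiv0$. The **facility variant** has $k=\infty$.

We let several clusters use separate copies of one facility, each paying for it. Merging such clusters at the end only helps. We write $L(x)$ for the center serving $x$ in a solution $L$, and $\mathrm{opt}$ for the optimal cost.

**Theorem 3.2.** *For both variants, a solution of cost at most $(1+\varepsilon)\mathrm{opt}$ can be computed, with high probability, in expected time $c(\varepsilon,\dim)\,n^{1+o(1)}$.*

The theorem follows by iterating the next lemma. Both are proved in Section 5.

**Lemma 3.3.** *Given a solution of cost $\Lambda>0$, one can compute in $\tilde O(n^{1+o(1)})$ expected time a solution that costs $\mathrm{opt}+O(\varepsilon)\Lambda$ with probability at least $1/2$.*

### 3.1 The Setting

Let $\delta$ be the largest dyadic number not exceeding $\Lambda/n^3$, and let $g=\lceil(1+\varepsilon)\lambda\rceil\le2\lambda$.

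We first recenter the given clusters. If $C$ has center $\ell$ and cost $a|C|$, then its best center is within $2a$ of $\ell$. Take an $r$-net of $F$, with $r$ dyadic and $r\le\max(\varepsilon a,\delta)<2r$. Try $\ell$ and the cheapest facility in each of the constantly many nearby cells. This finds a center within $2r|C|$ of the best cost.

Only $O(\log n)$ values of $r$ occur, so this takes $\tilde O(n)$ time. The resulting solution $L$ costs at most $\Lambda$ and satisfies
$$\sum_{(C,\ell)\in L}\Bigl(\operatorname{cost}(C,\ell)-\min_j\operatorname{cost}(C,j)\Bigr)\le3\varepsilon\Lambda.\tag{1}$$

The next lemma is used only in the analysis.

**Lemma 3.4.** *There are a solution $Q$, a multiset $X$ of at most $2n$ centers, and radii $s_c$ for $c\in X$, such that:*

- *(a) $Q$ costs $\mathrm{opt}+O(\varepsilon)\Lambda$ and has at most $k-\lfloor\varepsilon^3|X|/12\rfloor$ clusters.*
- *(b) Apart from members of $X$, the solutions $L$ and $Q$ have the same centers.*
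- *(c) Each ball $B(c,s_c)$ contains at least $g$ clients. At least $\lambda/2$ of them are designated witnesses of $c$, and no client is a witness of more than two centers.*
- *(d) $\sum_{c\in X}(\lambda s_c+f(c))=O(\Lambda/\varepsilon)$.*

*Proof.* Call a cluster $(C,\ell)$ of $L$ and a cluster $(C',o)$ of the optimum *matched* if $|C\cap C'|\ge(1-3\varepsilon)\max(|C|,|C'|)$. Each cluster has at most one partner. For a matched pair, replacing $o$ by $\ell$ in the optimum adds at most
$$\operatorname{cost}(C,\ell)-\operatorname{cost}(C,o)+|C\triangle C'|\,d(\ell,o).$$
The last term is at most $8\varepsilon\sum_{x\in C\cap C'}(d(x,\ell)+d(x,o))$. By (1), doing this for all pairs gives a solution $Q_1$ of cost $\mathrm{opt}+O(\varepsilon)\Lambda$. Let $X$ consist of the unmatched centers of $L$ and of $Q_1$.

Write $C_c$ for the cluster of a center $c$ of either solution. Define
$$e(x)=d(x,L(x))+d(x,Q_1(x)),\qquad e'(x)=e(x)+a_{L(x)}+a_{Q_1(x)},$$
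where $a_c$ is the average of $e$ over $C_c$. Let $b_c$ be the average of $e'$ over $C_c$. Then
$$\sum_c|C_c|\,b_c=6\sum_xe(x)=O(\Lambda).\tag{2}$$
Setting $s_c=b_c/\varepsilon$ gives (d).

For (c), fix $c\in X$ and choose $x\in C_c$ with $e'(x)\le b_c$. Let $c'$ serve $x$ in the other solution. By Markov's inequality, $B(c,s_c)$ contains a $1-\varepsilon$ fraction of $C_c$. These clients are the witnesses. The ball also contains a $1-\varepsilon$ fraction of $C_{c'}$, because $d(c,c')+a_{c'}/\varepsilon\le s_c$. If it held fewer than $(1+\varepsilon)\lambda$ clients, then
$$|C_c\cap C_{c'}|\ge(1-\varepsilon)(|C_c|+|C_{c'}|)-(1+\varepsilon)\lambda\ge(1-3\varepsilon)\max(|C_c|,|C_{c'}|),$$
and $c$ would be matched.

If $k=\infty$, take $Q=Q_1$. Otherwise let $n_L$ and $n_Q$ count the unmatched centers of the two solutions. Let $Y$ be the set of unmatched centers $o$ of $Q_1$ that have another center of $Q_1$, their *target*, within distance $b_o/\varepsilon^2$.

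Consider an unmatched center $o\notin Y$ of $Q_1$, and a client $x\in C_o$ with $e'(x)\le b_o/\varepsilon$. Put $\ell=L(x)$. A $1-\varepsilon$ fraction of the clients $y\in C_\ell$ satisfy
$$d(o,Q_1(y))\le e(x)+a_\ell/\varepsilon\le b_o/\varepsilon^2,$$
and therefore lie in $C_o$. The clients $x$ considered form a $1-\varepsilon$ fraction of $C_o$. Since $o$ is unmatched, they give at least two different centers $\ell$. These centers are unmatched, and arise from no other $o$. Hence $|Y|\ge n_Q-n_L/2$.

The slack $\sigma=k-|Q_1|$ is at least $\max(0,n_L-n_Q)$, so
$$|Y|+\sigma\ge n_Q-\tfrac12n_L+\tfrac34(n_L-n_Q)=|X|/4.$$
The graph joining each member of $Y$ to its target is $3$-colorable. So some third of $Y$ contains none of its own targets. Merge the $\lfloor\varepsilon^3|Y|/3\rfloor$ members of this third with the smallest $|C_o|b_o$ into their targets. By (2), this costs $O(\varepsilon)\Lambda$. The result is $Q$. ∎

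### 3.2 Computing the Hubs

Define a measure $\nu$ of total mass at most $2\Lambda$ as follows. Each client $x$ puts mass $d(x,L(x))$ on itself and the same mass on $L(x)$. Each center of $L$ puts its opening cost on itself.

A client $x$ is *$(t,w)$-dense* if $B(x,t)$ contains at least $g$ clients and a facility of opening cost at most $w$. In $\tilde O(n)$ time we can compute a set $\mathrm{Dense}(t,w)$ that contains all $(t,w)$-dense clients and only $(5t,w)$-dense ones. To do so, take a $t$-net, and inspect the cells whose net points are within $3t$ of the net point of $x$.

The construction uses a threshold $\tau\ge\Lambda/n$, the constant $\alpha=42\Delta+3$, and constants $K,\theta$ fixed in Section 3.3. A hub is a point $h$ with a scale $\rho_h$. Let $d_H$ denote distance in a $(1+\varepsilon)$-spanner. The current hubs define
$$\varphi(y)=\min\Bigl(2\Lambda,\ \min_h\Bigl(\frac{d_H(y,h)}{1+\varepsilon}+6\rho_h\Bigr)\Bigr).$$
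This function is $1$-Lipschitz and is computed by Dijkstra's algorithm. Put $v_h(y)=d(y,h)+6\rho_h$. Then $\varphi\le v_h$ for every hub. If $\varphi(y)<2\Lambda$, the minimizing hub $h(y)$ satisfies $v_{h(y)}(y)\le(1+\varepsilon)\varphi(y)$.

Start with no hubs. For $\rho=\delta,2\delta,4\delta,\dots$ up to $2\Lambda$, perform the following round.

1. Call $y$ *alive* if $\varphi(y)>20\rho$. Compute a $\rho$-net of $P\cup F$.
2. For each net point $p$, let $\nu_p$ be the mass of the alive points whose net points are within $\alpha\rho$ of $p$.
3. If $\nu_p\ge\tau$, let $w_p$ be the largest dyadic number at most $\theta\nu_p$. Let $t_p$ be the largest dyadic number at most $\min(\rho,w_p/\lambda)$.
4. Call $p$ a *candidate* if $\nu_p\ge\tau$, its cell has an alive point, and its cell has at least $4K\lambda$ clients of $\mathrm{Dense}(t_p,w_p)$.
5. Take a maximal set of candidates that are more than $12\rho$ apart. Make them hubs of scale $\rho$, and update $\varphi$.

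There are $O(\log n)$ rounds and $O(\log^2n)$ pairs $(t_p,w_p)$, so the time is $\tilde O(n)$. After a round, every point in the cell of a candidate has $\varphi\le19\rho$.

**Lemma 3.5.** *The hubs have the following properties.*

- *(a) The balls $B(h,6\rho_h)$ are disjoint.*
- *(b) $\sum_h\nu_h\le C_0\Lambda$, where $C_0\ge1$ depends only on $\alpha$ and $\dim$. In particular, there are at most $C_0\Lambda/\tau$ hubs.*
- *(c) Each such ball contains $K$ disjoint groups of $g$ clients. Each group $G$ has a facility $j_G$ in the ball, with $f(j_G)\le\theta\nu_h$ and $\sum_{x\in G}d(x,j_G)\le30\,\theta\nu_h$. All the groups can be found in $\tilde O(n)$ time.*

*Proof.* (a) This is clear within a round. A hub $h$ of scale $\rho$ is within $\rho$ of an alive point. So an earlier hub $h'$ has $d(h,h')>19\rho-6\rho_{h'}\ge16\rho$.

(b) Suppose $y$ first contributes to a hub in round $\rho$. Then $\varphi(y)\le(\alpha+7)\rho$ afterwards, so $y$ stays alive for $O(\log\alpha)$ more rounds. In each round it contributes to $\alpha^{O(\dim)}$ hubs.

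(c) Put $t=t_h$. Among the clients of $\mathrm{Dense}(t,w_h)$ in the cell, greedily pick clients that are more than $10t$ apart. Their balls of radius $5t$ are disjoint. Each ball contains $g$ clients and a facility of cost at most $w_h$. If $K$ clients get picked, stop.

Otherwise, form one class from the clients of each ball. Add every remaining dense client of the cell to the class of a picked client within $10t$. A class of size $m\ge g$ yields $\lfloor m/g\rfloor\ge m/(4\lambda)$ groups, so there are at least $K$ in all. Each group is within $15t$ of its facility, and $15tg\le30\theta\nu_h$. ∎

### 3.3 Using the Hubs

From now on $\varphi$ is the final function. A *relaxed solution* may drop a client $x$ for a fee of $\varphi(x)$. It may also add *fake clients* to a center $j$, for a fee of $\varphi(j)$ each, to meet the lower bound.

**Lemma 3.6.** *For suitable constants $K$ and $\theta$, a relaxed solution of cost $\Psi<2\Lambda$ can be converted in $\tilde O(n)$ time into a partition of $P$ into clusters of at least $\lambda$ clients. The cost is $\Psi+O(\varepsilon)\Lambda$, and at most one center is added per hub.*

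**Idea.** A hub frees real clients to replace its most distant fake ones. Its other fake clients are removed by consolidating nearby centers.

*Proof.* First close every center with more fake than real clients, and drop its real clients. As $\varphi$ is $1$-Lipschitz, the cost does not rise. At most $n$ fake clients remain. Since $\Psi<2\Lambda$, the hub $h(y)$ exists wherever a fee is paid. A fake client at $j$ *belongs* to $h(j)$.

**Sites and accounts.** Real and fake clients are tokens that sit at sites. The given centers are *bound* sites: between operations, each holds either no tokens or at least $\lambda$. A dropped client starts at its own position, which is a *free* site with no such requirement.

Each token has an account. Initially it equals the connection cost of the token, or $1+\varepsilon$ times its fee. Every move adds its length to the account. So a real client's account covers its distance from home, and a fake client of $h$ located at $y$ has account at least $v_h(y)$.

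Let $\Gamma$ be the final total of the accounts, and let $\Gamma_h$ be the part held by clients whose home is in $B(h,6\rho_h)$. Accounts never decrease, and $\sum_h\Gamma_h\le\Gamma$.

**Two operations.** Let $u=g-\lambda\ge\varepsilon\lambda$ and $b=\lceil u/2\rceil$. For an unused group $G$ of $h$, let $\gamma$ be the total distance from $j_G$ to the current locations of its members. Then $\gamma$ is at most $30\theta\nu_h$ plus the total account of $G$. The $\lambda+b$ members nearest to $j_G$ are within $s=2\gamma/u$ of it, because $u-b+1>u/2$. Call their sites *involved*. We use $G$ for one of the following.

- *Opening.* Move $\lambda$ of these members to $j_G$, and fix them there permanently. This creates a center $z_h$, which is a free site for all other tokens. Consolidate the bound sites that became deficient, and move the leftover to $z_h$.
- *Withdrawal.* Move at most $b$ of these members to $j_G$, and hold them aside. Fill the deficits with tokens from involved free sites and with surplus tokens from involved bound sites. If deficits remain, consolidate. In that case the involved sites still hold at least $\lambda$ tokens, all at bound sites. So one of them is full, and the leftover moves there.

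Either operation costs at most $5\lambda s\le10\gamma/\varepsilon$.

**Processing a hub.** Let $T$ be a constant integer chosen below. Process the hubs one at a time, as follows.

1. Perform an opening.
2. Withdraw $m$ clients, where $m$ is the smaller of $T\lambda$ and the number of fake clients of $h$.
3. Replace the $m$ fake clients of $h$ with the largest values $v_h$ by the withdrawn clients. Each inherits the account of the token it replaces. This pays for its trip, since $d(j_G,h)\le6\rho_h$.
4. Delete the other fake clients of $h$, and repair the deficient sites.

We describe the repair. If it is needed, then $m=T\lambda$. Let $D$ be the least value among the replaced tokens, so that $\Gamma_h\ge T\lambda D$.

For each $i\ge0$, split the deficient sites with $v_h\in(D/2^{i+1},D/2^i]$ into $2^{O(\dim)}$ parts of diameter at most $D/2^{i+1}$. Consolidate each part. Every move is paid for by the account of a deleted token. Then send the leftover of each part to $z_h$. In total this costs
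$$2^{O(\dim)}\lambda\sum_iD/2^i\le\varepsilon\Gamma_h,$$
for a suitable $T=2^{O(\dim)}/\varepsilon$.

Steps 1 and 2 use at most $N=\lceil2+2T/\varepsilon\rceil$ groups. Set
$$K=\lceil20N/\varepsilon^2\rceil,\qquad\theta=\varepsilon^2/(400NC_0).$$
Always use the unused group with the least total account. That total is at most $2\Gamma_h/K$. So over all hubs, these two steps and the new opening costs amount to at most
$$\sum_h\Bigl[\frac{10N}{\varepsilon}\Bigl(30\theta\nu_h+\frac{2\Gamma_h}{K}\Bigr)+\theta\nu_h\Bigr]\le\varepsilon\Lambda+\varepsilon\Gamma.$$

Finally, send each dropped client $x$ that is still at home to $z_{h(x)}$. Its initial account pays for this. No fake clients remain, and all lower bounds hold. The sum of $\Gamma$ and all opening costs is at most $(1+\varepsilon)\Psi+\varepsilon\Lambda+2\varepsilon\Gamma$, which gives the cost bound.

An operation moves $O(\lambda)$ tokens, and there are at most $n/\lambda$ hubs. Step 4 makes at most one move per deleted token, plus $\tilde O(\lambda)$ moves per hub. So the time is $\tilde O(n)$. ∎

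### 3.4 Cutting into Pieces

Partition $P\cup F$ using Lemma 2.1. Turn each piece $\pi$ into an instance by adding a *depot* $\infty$, with
$$d_\pi(y,\infty)=\varphi(y),\qquad d_\pi(y,z)=\min\bigl(d(y,z),\varphi(y)+\varphi(z)\bigr).$$
This is a metric because $\varphi$ is $1$-Lipschitz. On $\pi$ it is within a factor $\Delta$ of $d$, so its doubling dimension is constant.

The depot holds $n$ extra clients. It is always open, costs nothing, has no lower bound, and is not counted as a center. Solutions of all the pieces combine into a relaxed solution of at most their total cost. Indeed, a connection through the depot is a dropped client plus a fake one.

A solution $R\in\{L,Q\}$ induces a solution $R_\pi$ of each piece. If $x$ is separated from $R(x)$, then $x$ goes to the depot of its own piece, and $R(x)$ receives a depot client. Let $z_\pi(R)$ be the sum of $\min(\varphi(x),\varphi(R(x)))$ over the separated pairs with an end in $\pi$. The Lipschitz property gives
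$$\sum_\pi\operatorname{cost}(Q_\pi)\le\operatorname{cost}(Q)+\sum_\pi z_\pi(Q),\qquad\operatorname{cost}(L_\pi)\le\nu(\pi)+z_\pi(L).\tag{3}$$
By Lemma 2.1 and Markov's inequality, with probability at least $3/4$,
$$\sum_\pi\bigl(z_\pi(L)+z_\pi(Q)\bigr)=O(\varepsilon)\Lambda.\tag{4}$$

Call $\pi$ *tiny* if $\varphi_\pi\le21\delta$. For any other piece, let $\rho$ be the round with $21\rho<\varphi_\pi\le42\rho$.

A center of $R_\pi$ is *wide* if more than half of its clients are farther than $\rho/4$ from it. Take an $\varepsilon\rho$-net of $F\cap\pi$, and merge the wide centers of each cell into the cheapest facility of that cell. Call the result $R'_\pi$. This raises the cost by a factor of at most $1+16\varepsilon$, and does not raise the number of centers. It replaces all wide centers by a constant number of centers.

We now fix the threshold:
$$\tau=\frac{12\,C_0\Lambda}{\varepsilon^3\hat x},\qquad\text{where $\hat x$ is the largest power of two at most }\max(|X|,1).\tag{5}$$
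The algorithm tries all $O(\log n)$ possible values of $\hat x$.

**Lemma 3.7.** *There are a constant $q\ge1$ and a set of exceptional pieces, of total mass $\nu$ at most $O(\varepsilon)\Lambda$, with the following property. In each piece that is neither tiny nor exceptional, either $L_\pi$ and $Q_\pi$, or $L'_\pi$ and $Q'_\pi$, differ in at most $q$ centers.*

*Proof.* Call $\pi$ exceptional if either

- $\nu(\pi)<\tau$ and $|X\cap\pi|>24C_0/\varepsilon^4$, or
- $\sum_{c\in X\cap\pi}(\lambda s_c+f(c))>\nu(\pi)/\varepsilon^2$.

The first kind has total mass at most $\varepsilon\Lambda$, by (5). The second has total mass $O(\varepsilon)\Lambda$, by Lemma 3.4(d). Any other piece with $\nu(\pi)<\tau$ satisfies the claim by Lemma 3.4(b).

So let $\nu(\pi)\ge\tau$, and put $w=\theta\nu(\pi)/2$ and $t=\min(\rho,w/\lambda)/2$. Points within $\rho$ of $\pi$ have $\varphi>20\rho$ even at the end. So they were alive in round $\rho$, and none of their net points $p$ was a candidate.

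By the choice of $\alpha$, each such $p$ had $\nu_p\ge\nu(\pi)\ge\tau$, and hence $w_p\ge w$ and $t_p\ge t$. Its cell must therefore have had fewer than $4K\lambda$ clients of $\mathrm{Dense}(t_p,w_p)$. There are constantly many such cells. So, for a constant $K'$,
$$\text{at most $K'\lambda$ clients within $\rho$ of $\pi$ are $(t,w)$-dense.}\tag{6}$$

*Case 1: $w/\lambda\le\rho$.* If $c\in X\cap\pi$ has $s_c\le t/2$ and $f(c)\le w$, then its witnesses are $(t,w)$-dense. By (6), there are at most $4K'$ such centers. Every other $c\in X\cap\pi$ has $\lambda s_c+f(c)>w/4$. As $\pi$ is not exceptional, there are at most $8/(\theta\varepsilon^2)$ of those. So $L_\pi$ and $Q_\pi$ differ in a constant number of centers.

*Case 2: $w/\lambda>\rho$, so $t=\rho/2$.* Consider either $L_\pi$ or $Q_\pi$. Each of its centers is a center of $L$ or lies in $X$. So at most $2/\theta+2/(\theta\varepsilon^2)$ of them have opening cost above $w$.

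Any other center that is not wide serves at least $\lambda/2$ clients within distance $\rho/4$. These are real clients, and $d_\pi=d$ at this range. Cover $\pi$ by constantly many balls of radius $\rho/4$. If a ball contains $g$ of these clients, then all of them in that ball are $(t,w)$-dense. By (6), there are only constantly many such centers. So $L'_\pi$ and $Q'_\pi$ each have a constant number of centers in all. ∎

## 4 Solving a Piece Quickly

Fix a piece $\pi$. In this section $d$ means $d_\pi$, $L$ is a known solution of the piece, and $Q$ is an unknown one. Let $m$ be $|\pi|$ plus the number of clients that $L$ serves outside the depot. The piece has at most $2n$ clients, and all its distances are at most $4\Lambda$. All claims about numbers of centers concern only the median variant.

**Evaluating a set of centers.** Build a spanner, and round its edge lengths up to multiples of $\delta/n$. Let the clients supply flow. Each center demands $\lambda$ units, and the centers and the depot may pass any excess to a sink for free. Apply (T3), and decompose the flow into paths using dynamic trees [ST83]. In $\tilde O(m^{1+o(1)})$ time, this gives an assignment that is optimal up to a factor $1+\varepsilon$ and an additive $O(n\delta)$, or shows that none exists.

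### 4.1 Replacing the Centers of a Region

For a set of points $Z$, let $\mu(Z)$ be the total cost of the clusters of $L$ centered in $Z$. Define $\kappa(Z)$ likewise for $Q$. A client *crosses* $Z$ if exactly one of $L(x)$ and $Q(x)$ lies in $Z$. Let $\chi(Z)$ count these clients.

**Lemma 4.1.** *Given $L$ and $Z\subseteq\pi$, one can compute in $\tilde O(m)$ time a menu of $\tilde O(1)$ center sets in $Z$, such that the following holds with high probability. For every $Q$, some item of the menu can serve the clients that $Q$ serves in $Z$, respecting the lower bounds, at cost at most*
$$(1+O(\varepsilon))\,\kappa(Z)+O\Bigl(\chi(Z)\operatorname{diam}Z+\min\bigl(\mu(Z),\,n\operatorname{diam}Z\bigr)+\delta\Bigr).$$
*This item has no more centers than $Q$ has in $Z$.*

*Proof.* We omit the argument $Z$, and put $\eta=\operatorname{diam}Z$. Let $A_L$ and $A_Q$ be the clients that $L$ and $Q$ serve in $Z$, so that $|A_L\triangle A_Q|=\chi$.

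The menu contains the empty set, which handles $A_Q=\emptyset$. It also contains the cheapest facility of $Z$, which serves a nonempty $A_Q$ at cost at most $\kappa+|A_Q|\eta$. This proves the bound with $n\eta$, and it handles $A_L=\emptyset$. It remains to prove the bound with $\mu$ when both sets are nonempty.

Move each client of $A_L$ to its center in $L$. This forms *heaps* of at least $\lambda$ clients. Let $U^*$ be the cost of sending each heap to its nearest center of $Q$ in $Z$. Let $\kappa_0$ be the connection cost of $A_L\cap A_Q$ in $Q$. Then
$$U^*\le\mu+\kappa_0+\chi\eta.$$

Suppose that $S\subseteq Z$ has $\lambda|S|\le|A_Q|$, and serves the heaps feasibly at connection cost $U$. Move the clients back, remove $A_L\setminus A_Q$, and assign $A_Q\setminus A_L$ arbitrarily. At most $\chi$ moves within $Z$ restore the lower bounds. So $S$ serves $A_Q$ at connection cost at most
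$$U+\mu+(\kappa-\kappa_0)+2\chi\eta.$$
It therefore suffices to offer such an $S$ with opening cost at most $\mu$ and $U\le(1+3\varepsilon)U^*+O(\chi\eta+\delta)$.

*Median variant.* For each budget $\beta=\delta(1+\varepsilon)^i\le16n\Lambda$, run (T2) on the heaps with candidates $F\cap Z$. By binary search, find a number of centers $j$ for which the result meets the budget, while $j=1$ or the result for $j-1$ does not. Send each heap whole to its nearest center, and discard unused centers. The lower bounds then hold automatically.

For the least budget $\beta\ge(1+\varepsilon)U^*$, the number $j$ is at most the number of centers of $Q$ in $Z$. In particular, $\lambda j\le|A_Q|$.

*Facility variant.* Let $L$ have $j_0$ centers in $Z$, and put $i_0=j_0-\lfloor|A_Q|/\lambda\rfloor\le j_0-1$. The menu has items for three cases.

- *If $i_0\le0$*, keep all $j_0$ centers. Then $U=0$.
- *If $i_0=1$*, close the center that minimizes its heap size times the distance to the nearest other heap. A spanner finds it up to a factor $1+\varepsilon$. Here $Q$ has fewer than $j_0$ centers in $Z$, so two heaps share a nearest center. Hence $U^*$ is at least this minimum.
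- *If $i_0\ge2$*, then $\chi\ge|A_L|-|A_Q|>(|A_L|-j_0\lambda)+(i_0-1)\lambda$. So any $2i_0$ or fewer heaps hold at most $5\chi$ clients. For each $i\le\lceil\log_2n\rceil$, the menu has an item that closes an arbitrary set of $\min(2^i,j_0-1)$ centers. One item closes between $i_0$ and $2i_0$ centers, and it has $U\le5\chi\eta$. ∎

**Corollary 4.2.** *In $\tilde O(m)$ time one can compute $\tilde O(1)$ center sets such that the following holds with high probability. For every $Q$, one of them has no more centers than $Q$, and admits a solution of cost $(1+O(\varepsilon))\operatorname{cost}(Q)+O(\operatorname{cost}(L)+\delta)$.*

*Proof.* In the facility variant, or if $L$ has no centers, take $L$. Otherwise apply the search above to all heaps outside the depot, with the depot as an additional candidate. If these heaps hold $m'$ clients, place $\lceil4\Delta m'\rceil$ dummy clients at the depot. This forces every $(1+\varepsilon)$-approximation to open it. Here $U^*\le\operatorname{cost}(L)+\operatorname{cost}(Q)$. ∎

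### 4.2 Guessing the Regions

**Idea.** Grow a ball around a changed center until it contains a noticeable part of the cost of $L$. Sampling finds this ball. Much smaller balls inside it have small $\mu$, and one of them is crossed by few clients.

**Lemma 4.3.** *Suppose $L$ and $Q$ differ in at most $q$ centers, and let $W=\operatorname{cost}(L)+\operatorname{cost}(Q)$. From $L$ alone, one can compute $\tilde O(1)$ center sets in $\tilde O(m)$ time. With high probability, one of them has no more centers than $Q$, and admits a solution of cost $\operatorname{cost}(Q)+O(\varepsilon W+qn\delta)$.*

*Proof.* Include the sets of Corollary 4.2. They suffice if $\operatorname{cost}(L)\le\varepsilon W$, so assume otherwise. Put $J=\lceil q^2/\varepsilon\rceil$.

A *trial* chooses a uniformly random number of balls between $0$ and $q$. It generates each ball independently, by picking:

1. a center $\ell$ of $L$, possibly the depot, with probability proportional to the cost of its cluster;
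2. a uniformly random dyadic $D\in[\delta,2\Delta\varphi_\pi]$;
3. a scale $r=2^{-a}D/(16\Delta)$, with $a$ uniform in $\{1,\dots,J\}$;
4. a uniformly random point $y$ within $2D$ of $\ell$, from a fixed $(r/2)$-net;
5. the ball $B(y,R)$, with $R$ uniform in $[r,2r]$.

Abort if a ball contains the depot. Sort the balls by decreasing $r$, and let $Z_i$ be the $i$th ball minus the earlier ones. In each $Z_i$, replace the centers of $L$ by a random item of its menu.

Let $c$ be one of the differing centers. Let $D_c$ be the least dyadic number, at least $\delta$, with $\mu(B(c,D_c))>\varepsilon W/q$. It exists and is at most $2\Delta\varphi_\pi$. For each of the $J$ scales $r$ belonging to $D_c$, take $y$ to be the net point of $c$. Then
$$B(c,r/2)\subseteq B(y,R)\subseteq B(c,5r/2)\subseteq B(c,D_c/2).$$
The ball $B(y,R)$ misses the depot, since $5r/2<\varphi_\pi$. By the minimality of $D_c$, it has $\mu\le\varepsilon W/q$ or diameter at most $\delta$.

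Consider a client $x$, and put $\sigma_x=d(L(x),Q(x))$. It crosses $B(y,R)$ with probability at most $\min(1,\sigma_x/r)$. The scales $r\le4\sigma_x$ sum to at most $8\sigma_x$. For $r>4\sigma_x$, a crossing requires $r/4<d(c,L(x))<11r/4$, which holds for at most four scales. Therefore
$$\sum_r r\cdot\mathbb E\,\chi(B(y,R))\le12\sum_x\sigma_x\le12W.$$
So for some scale $r$, with probability at least $1/2$ over $R$, we have $r\,\chi(B(y,R))\le24W/J$. Call such a ball *good* for $c$.

Step 1 picks $\ell\in B(c,D_c)$ with probability at least $\varepsilon/q$. Step 2 has $O(\log n)$ choices, and steps 3 and 4 have constantly many. So with probability $1/\tilde O(1)$, a trial picks exactly one good ball for each differing center, and in each region the item promised by Lemma 4.1. Repeating $\tilde O(1)$ times, some trial does so with high probability.

Consider that trial. Outside the regions, $L$ and $Q$ have the same centers, and we keep the clusters of $Q$ there. A client that crosses $Z_i$ crosses one of the first $i$ balls. Their scales are all at least $\operatorname{diam}(Z_i)/4$. Hence
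$$\sum_i\chi(Z_i)\operatorname{diam}Z_i\le96q^2W/J=O(\varepsilon W).$$
Summing the bound of Lemma 4.1 over the regions proves the claim. ∎

## 5 Putting the Pieces Together

*Proof of Lemma 3.3.* Recenter the given solution. For each value of $\hat x$, compute the hubs and the pieces.

A tiny piece sends all its clients to the depot. Over all tiny pieces, this costs at most $21\Delta n\delta\le\varepsilon\Lambda$. For every other piece, apply Corollary 4.2 and Lemma 4.3 to both $L_\pi$ and $L'_\pi$, and evaluate all the resulting center sets. The sizes $m$ sum to at most $2n$, so this takes $\tilde O(n^{1+o(1)})$ time.

Suppose that $\hat x$ is correct, that (4) holds, and that all high-probability events occur. For exceptional pieces, take the solution of Corollary 4.2. By (3), (4) and Lemma 3.7, the costs of $L_\pi$ over these pieces sum to $O(\varepsilon)\Lambda$. For the remaining pieces, take the solution of Lemma 4.3. The total cost is at most
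$$\sum_\pi\operatorname{cost}(Q_\pi)+O(\varepsilon)\Lambda+O(qn^2\delta)=\mathrm{opt}+O(\varepsilon)\Lambda.$$

In the median variant, these solutions use no more centers than $Q$. By Lemma 3.5(b) and (5), the number $H$ of hubs is at most $\lfloor\varepsilon^3|X|/12\rfloor$. So by Lemma 3.4(a), they use at most $k-H$ centers.

To find such a choice, merge the lists of the pieces along a balanced binary tree. At each node, round costs up to the form $\delta(1+\varepsilon/\log_2n)^i$, and discard those that are at least $2\Lambda$. For each rounded cost, keep a combination with the fewest centers. Each list has $\tilde O(1)$ entries, and the rounding loses $O(\varepsilon)\Lambda$ in total.

At the root, take the cheapest entry with at most $k-H$ centers. This is a relaxed solution of cost $\mathrm{opt}+O(\varepsilon)\Lambda<2\Lambda$. Lemma 3.6 converts it into a solution with at most $k$ clusters. Return the best solution over all $\hat x$, or the given one if it is cheaper. ∎

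*Proof of Theorem 3.2.* We first find a crude solution. For a threshold $\zeta$, keep the spanner edges of length at most $\zeta$. Use sorting and union-find to compute the least $\zeta$ with two properties:

- at most $k$ components contain clients;
- each such component has at least $\lambda$ clients and a facility of opening cost at most $\zeta$.

The optimal solution shows that $\zeta\le(1+\varepsilon)\mathrm{opt}$. Using these components as clusters costs $O(n^2)\mathrm{opt}$.

Now apply Lemma 3.3 repeatedly, stopping if the cost is zero. An application never raises the cost. With probability at least $1/2$, it reduces a cost $\Lambda$ to at most $\mathrm{opt}+O(\varepsilon)\Lambda$. After $O(\log n)$ applications, the cost is $(1+O(\varepsilon))\mathrm{opt}$ with high probability. Rescaling $\varepsilon$ gives the stated guarantee.

Finally, $(\log_2n)^a\le2^{a^2}\,2^{(\log_2\log_2n)^2}$ for every $a\ge0$. So all logarithmic factors are absorbed into $c(\varepsilon,\dim)\,n^{o(1)}$. ∎

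## 6 Conclusions

In low dimension, exact lower bounds on the cluster sizes cost the median objective nothing in approximation quality, and only a factor $n^{o(1)}$ in running time. This contrasts with the center objective, which has no approximation scheme even in the plane unless P = NP [EHR13].

The constant $c(\varepsilon,\dim)$ is very large, and we made no attempt to reduce it. The proof does not cover opening costs and a bound on $k$ at the same time, since (T2) would have to support both. Upper bounds on cluster sizes seem to need a further idea, because a hub could no longer absorb arbitrarily many clients with one center.
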